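**A Short Proof of Ohtsuka's Duality Theorem in Linear Programming**

Claude

*Autonomous unpublished manuscript*

For a real matrix $A$ and vectors $\boldsymbol b,\boldsymbol c$, the classical duality theorem states that

$$\sup\{\boldsymbol c\cdot\boldsymbol u;\ \boldsymbol u\geqq 0,\ A\boldsymbol u\leqq\boldsymbol b\}=\inf\{\boldsymbol b\cdot\boldsymbol v;\ \boldsymbol v\geqq0,\ A^{\mathsf T}\boldsymbol v\geqq\boldsymbol c\}$$

whenever the left side is finite. Ohtsuka [7, Theorem 3] extended it to measures on compact spaces and semicontinuous data, under any one of four sign conditions. This note proves his theorem in full by separating one open convex set from the origin.

Throughout, $X$ and $Y$ are non-empty compact Hausdorff spaces, and all measures are non-negative Radon measures. The unit mass at a point $x$ is written $\varepsilon_x$. The data are

- a lower semicontinuous kernel $\Phi\colon X\times Y\to(-\infty,\infty]$,
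- an upper semicontinuous function $f\colon Y\to[-\infty,\infty)$,
- a universally measurable function $g\colon X\to(-\infty,\infty]$, bounded below.

By compactness, $\Phi$ and $-f$ are also bounded below. For measures $\mu$ on $Y$ and $\nu$ on $X$ put

$$\Phi(x,\mu)=\int\Phi(x,y)\,d\mu(y),\qquad \Phi(\nu,y)=\int\Phi(x,y)\,d\nu(x).$$

The two problems are

$$M=\sup_{\mu\in\mathscr M}\int f\,d\mu,\qquad \mathscr M=\{\mu;\ \Phi(x,\mu)\leqq g(x)\text{ on }X\},$$

$$M'=\inf_{\nu\in\mathscr M'}\int g\,d\nu,\qquad \mathscr M'=\{\nu;\ \Phi(\nu,y)\geqq f(y)\text{ on }Y\},$$

with $M'=\infty$ if $\mathscr M'$ is empty.

Ohtsuka obtains a measure on $X$ by separating a point from the closure of a cone. To control that closure he proves two lemmas bounding total masses and uses vague compactness. He also needs an existence theorem for optimal measures. He then passes from bounded to unbounded $g$, and from continuous to semicontinuous $\Phi$, by further arguments. Yamasaki [9] later placed the problem in Kretschmer's theory of programs in paired spaces [6], and interpreted many of the results of [7] as special cases of that theory. Earlier, Fuglede [4] had treated related questions on capacity by the minimax theorem.

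We separate on the other side, so as to obtain a measure on $Y$. Semicontinuity then makes the relevant set *open*, and there is no closure to control. The proof needs no mass bounds, no convergence of measures and no reduction to continuous kernels. It invokes no minimax or duality theorem, not even the finite-dimensional one.

The individual devices are known. Separation with a multiplier that may vanish is the classical argument for convex inequalities; see Fan, Glicksberg and Hoffman [2]. The use of the Hahn–Banach and Riesz theorems on a convex family of semicontinuous functions is familiar from König's work [5], and Edwards [1] gave a Hahn–Banach proof in a similar spirit for Monge–Kantorovich duality. The measures used in the last paragraphs of our main proof are adapted from the proofs of Lemmas 1 and 2 in [7]. What is offered here is the arrangement, which removes the other steps.

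We use only the following textbook facts; see [8, Theorem 3.4] for (A) and [3, Chapter 7] for (B) and (C). Here $C(Y)$ is the space of real continuous functions on $Y$ with the maximum norm.

(A) If a non-empty open convex subset of a real normed space does not contain $0$, some continuous linear functional is negative on it.

(B) Every positive linear functional on $C(Y)$ is integration against a measure. For every measure $\mu$ and every lower semicontinuous $u\colon Y\to(-\infty,\infty]$,

$$\int u\,d\mu=\sup\Big\{\int h\,d\mu;\ h\in C(Y),\ h<u\text{ on }Y\Big\}.$$

(C) The two iterated integrals of a lower semicontinuous function $X\times Y\to(-\infty,\infty]$ with respect to measures on $X$ and $Y$ are equal.

We first recall the easy inequality, as in [7, Theorem 1].

THEOREM 1. *If $\mathscr M\neq\emptyset$, then $M\leqq M'$.*

PROOF. For $\mu\in\mathscr M$ and $\nu\in\mathscr M'$, (C) gives

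$$\int f\,d\mu\leqq\int\Phi(\nu,y)\,d\mu(y)=\int\Phi(x,\mu)\,d\nu(x)\leqq\int g\,d\nu .\qquad\square$$

The duality theorem reads as follows.

THEOREM 2. *Let $\Phi$, $f$, $g$ be as above and let $\mathscr M\neq\emptyset$. Suppose that one of these conditions holds:*

(i) *$f>0$ on $Y$;*

(ii) *$\Phi(x_0,\cdot)>0$ on $Y$ for some $x_0$ with $g(x_0)<\infty$;*

(iii) *$f<0$ on $Y$;*

(iv) *$\sup_{X\times Y}\Phi<0$.*

*Then $M=M'$. In particular, $\mathscr M'\neq\emptyset$ if $M<\infty$.*

PROOF. Fix a real number $t\leqq M'$. By Theorem 1 it suffices to find a measure in $\mathscr M$ for which the integral of $f$ is at least $t$.

Let $X_0=\{x;\ g(x)<\infty\}$, and let $\mathscr N$ consist of the measures with finite support in $X_0$, including $0$. Let $U$ be the set of pairs $(h,a)\in C(Y)\times\mathbf R$ such that, for some $\nu\in\mathscr N$,

$$h<\Phi(\nu,\cdot)-f\ \text{ on }Y\qquad\text{and}\qquad a<t-\int g\,d\nu. \tag{1}$$

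The set $U$ is non-empty because $f$ is bounded above, and convex because the right sides of (1) are affine in $\nu$. It is open because the positive lower semicontinuous function $\Phi(\nu,\cdot)-f-h$ has a positive lower bound on the compact space $Y$. It does not contain $(0,0)$, for otherwise some $\nu\in\mathscr M'$ would satisfy $\int g\,d\nu<t\leqq M'$.

By (A), some linear functional $L$ is negative on $U$. Since (1) persists when $h$ and $a$ are decreased by arbitrary amounts, $L(k,b)\geqq0$ whenever $k\geqq0$ and $b\geqq0$. Hence (B) gives

$$L(h,a)=\int h\,d\mu+sa$$

with a measure $\mu$ and a number $s\geqq0$, not both zero. Fix $\nu\in\mathscr N$ and take the supremum of $L(h,a)$ over all pairs satisfying (1). By (B),

$$\int\big(\Phi(\nu,y)-f(y)\big)\,d\mu(y)+s\Big(t-\int g\,d\nu\Big)\leqq0 .$$

The choice $\nu=0$ gives the first inequality in (2) below, and so shows that $\int f\,d\mu$ is finite. The choice $\nu=n\varepsilon_x$ gives the second, on dividing by $n$ and letting $n\to\infty$:

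$$\int f\,d\mu\geqq st,\qquad \Phi(x,\mu)\leqq s\,g(x)\quad(x\in X_0). \tag{2}$$

The constraint defining $\mathscr M$ is automatic outside $X_0$. So if $s>0$, the measure $\mu/s$ is the one we want.

If $s=0$, then $\mu\neq0$, $\int f\,d\mu\geqq0$ and $\Phi(\cdot,\mu)\leqq0$ on $X_0$. This is impossible under (ii) or (iii).

Under (i), take any $\mu_0\in\mathscr M$. Then $\mu_0+n\mu\in\mathscr M$, and $\int f\,d(\mu_0+n\mu)\geqq n\int f\,d\mu\geqq t$ for large $n$.

Under (iv), all large multiples of any non-zero measure lie in $\mathscr M$, since $g$ is bounded below. If $t\leqq0$, a large multiple of $\mu$ will do. If $t>0$, then $0\notin\mathscr M'$ because $M'\geqq t$. Thus $f(y)>0$ for some $y$, and a large multiple of $\varepsilon_y$ will do. $\square$

REMARK 1. Theorem 3 of [7] is the case of Theorem 2 in which $g$ is lower semicontinuous and $M$ is finite. Theorem 4 of [7] is the case in which $g$ is upper semicontinuous and bounded, and $M$ is finite. No separate argument is needed for it, since the separation uses $g$ only through its values at finitely many points at a time.

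The same proof gives a little more.

THEOREM 3. *Under the hypotheses of Theorem 2, suppose that $M$ is finite. Then the supremum $M$ is attained, and the infimum $M'$ is unchanged if only measures of finite support are admitted.*

PROOF. For the first assertion take $t=M$ in the preceding proof. For the second, let $M''$ be the infimum of $\int g\,d\nu$ over $\mathscr M'\cap\mathscr N$. The inequality $t\leqq M'$ was used only to exclude measures $\nu\in\mathscr M'\cap\mathscr N$ with $\int g\,d\nu<t$. The proof therefore applies to every real $t\leqq M''$, and yields $M''\leqq M\leqq M'\leqq M''$. $\square$

REMARK 2. Attainment is already contained in [7, Theorem 2], where the optimal measure is moreover shown to be obtainable as an extreme point. There it is an ingredient of the duality proof, whereas here it is a consequence. We claim no priority for Theorem 3 or for the weaker assumptions in Theorem 2. The account of [9] given above rests on the introduction of that paper.
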